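\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\begin{document}
\title{The Capacity of Noiseless Networks of Energy Harvesting Relays With Finite Battery Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One transmitter sends one message to one receiver over an acyclic network of noiseless binary point-to-point links. Parallel links and arbitrary degrees are allowed. The relays have no power supply: each received ``1'' adds one unit to a battery of size $U$, and each transmitted ``1'' removes $m$ units. With infinite batteries, the capacity is given by a max-flow min-cut formula. We prove that for every fixed $m\ge2$ and every fixed $U$ that is a positive multiple of $m$, no algorithm can compute the capacity from the graph. It cannot be estimated to within one bit, nor to within any computable $o(N)$ bits on networks with $N$ links. Hence no algorithmically generated family of upper bounds is tight for all such networks. The proof uses battery overflow to force separate parts of the network to coordinate their symbols, and reduces the halting problem to the resulting coordination problem.
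\end{abstract}

\section{Introduction}
A relay that lives on the energy of its received signal cannot choose its transmissions freely. What it may send depends on what was sent to it, and only its battery loosens this dependence. The size of the battery therefore decides what kind of coding problem one faces.

With an infinite battery, only average energy matters. Ozel and Ulukus showed this for a Gaussian transmitter with random energy arrivals \cite{Ozel}. Fouladgar and Simeone, building on Varshney's capacity-energy function \cite{Varshney}, found the single-letter capacity of a two-hop channel whose relay is powered by the transmitter \cite{Simeone}. With a finite battery, the channel has memory. Capacity expressions and bounds for a single link were given in \cite{Tutuncuoglu,Shaviv,Mao}, and bounds for a two-way exchange of energy in \cite{Popovski}.

Abdollahi Bafghi, Mirmohseni and Aref \cite{Bafghi} studied a binary relay that stores at most $U$ energy units and must receive $m>1$ symbols ``1'' to send one. They derived achievable rates for two hops. Their guiding question was what a finite battery does to the fundamental limits, and they left open tight upper bounds and the addition of a direct link.

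In this paper, we ask their question for general acyclic networks of noiseless point-to-point links with one transmitter and one receiver. Without energy constraints, the capacity of such a network is its minimum cut \cite{EFS}. We show that this description survives infinite batteries, and that for finite batteries no computable description exists in general.

Several impossibility results are known for other models. Elkouss and P\'erez-Garc\'ia proved uncomputability for channels whose memory is an automaton supplied with the instance \cite{Elkouss}. Li proved that solvability of network coding problems with many messages is undecidable \cite{Li}, and K\"uhne and Yashfe obtained related results on entropy regions \cite{KY,Yashfe}. The closest work is that of Wydaeghe \cite{Wydaeghe}, who proved that the capacity of Gaussian relay networks with one message is uncomputable, even for one fixed network. Our networks have no noise, broadcast, interference or link gains. The instance is only a graph, and every relay has the same battery, which has three levels when $m=U=2$.

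Our results are the following.
\begin{itemize}
\item For $U=\infty$, the capacity is the maximum of an explicit concave function over a polytope (Theorem \ref{thm:inf}). This routine network version of \cite{Simeone} is included for comparison.
\item For every fixed $m\ge2$ and every fixed positive multiple $U$ of $m$, estimating the capacity of a given network is as hard as the halting problem (Theorem \ref{thm:main}). This is the main result. The networks used have parallel links and unbounded size and degrees.
\item For the same $m$ and $U$, every algorithmic method of proving upper bounds is loose by arbitrarily many bits on some network, and the block length needed to approach capacity has no computable bound (Corollary \ref{cor}).
\end{itemize}

The new mechanism, in Section \ref{sec:sim}, turns energy loss and overflow into an arbitrary constraint on the symbols of separate nodes. Forcing a constraint by saturating a cut is a familiar device; see, e.g., \cite{Huang}. The undecidability comes from the work of Bowen, Chapman, Lubotzky and Vidick on subgroup tests \cite{BCLV,BCV}, which we connect to coding through the polynomial Freiman--Ruzsa theorem \cite{GGMT}.

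Section \ref{sec:model} gives the model. Sections \ref{sec:inf} and \ref{sec:fin} treat infinite and finite batteries. Sections \ref{sec:sim} and \ref{sec:sel} prove the two halves of the reduction, and Section \ref{sec:disc} concludes.

\textbf{Notation}: We write $[1:n]=\{1,\dots,n\}$. Logarithms have base 2, and $h$ is the binary entropy function. For $x,y\in\mathbb{F}_2^n$, $xy$ is the coordinatewise product, $|y|$ is the Hamming weight, and $D_y$ is the diagonal matrix with diagonal $y$. The rank over $\mathbb{F}_2$ is denoted by $\rk$. A map on an alphabet is applied to words letter by letter.

\section{System Model}
\label{sec:model}
A network $\Nc$ is a finite directed acyclic multigraph. It has a transmitter with no incoming links and a receiver with no outgoing links. All other nodes are relays. In each time slot, each link delivers one symbol from $\{0,1\}$ without error. We call the symbol ``1'' a \emph{pulse}.

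The transmitter has no energy restriction. Let $\inn_r(t)$ and $\out_r(t)$ be the numbers of pulses that relay $r$ receives and sends in slot $t$. Its battery starts at $B_r(1)=0$ and obeys
\begin{equation}
m\out_r(t)\le B_r(t),\qquad B_r(t+1)=\min\{B_r(t)+\inn_r(t)-m\out_r(t),\,U\}.
\label{battery}
\end{equation}
The energy removed by the minimum is the \emph{overflow} in slot $t$. For a path with two links, this is the noiseless model of \cite{Bafghi}.

In a code of length $n$, the transmitter's symbols are functions of the message, and a relay's symbols in slot $t$ are functions of what it received before slot $t$. Condition (\ref{battery}) must hold for every message. The capacity $C_U(\Nc)$ is the supremum of the rates achievable with vanishing average probability of error.

Let $M_n$ be the largest number of distinct observations that a code of length $n$ can produce at the receiver. A code with error probability at most $1/2$ has at most $2M_n$ messages, and some code with $M_n$ messages makes no errors. Leftover charge never makes a transmission infeasible, so $M_{n+n'}\ge M_nM_{n'}$. Therefore
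\begin{equation}
C_U(\Nc)=\lim_{n\to\infty}\frac1n\log M_n=\sup_n\frac1n\log M_n.
\label{limit}
\end{equation}
Let $j\Nc$ consist of $j$ copies of $\Nc$ that share only the transmitter and the receiver. Its value of $M_n$ is the $j$-th power of that of $\Nc$, so
\begin{equation}
C_U(j\Nc)=j\,C_U(\Nc).
\label{parallel}
\end{equation}

\section{Energy Harvesting Relay Network With Infinite Battery}
\label{sec:inf}
A cut is the set of links leaving a set of nodes that contains the transmitter but not the receiver.

\subsection{Main result}
\begin{theorem}
\label{thm:inf}
For every network and every integer $m\ge1$,
\begin{equation}
C_\infty(\Nc)=\max_{p}\ \min_{\text{cuts }\Gamma}\ \sum_{e\in\Gamma}h(p_e),
\label{cinf}
\end{equation}
where $p$ assigns a number in $[0,1]$ to each link, subject to $m\sum_{e\text{ leaving }r}p_e\le\sum_{e\text{ entering }r}p_e$ at every relay $r$.
\end{theorem}

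\begin{IEEEproof}
Take an error-free code with a uniform message, and let $p_e$ be the expected fraction of pulses on link $e$. By (\ref{battery}), $p$ is feasible. The symbols on any cut determine the message, and those on link $e$ have entropy at most $nh(p_e)$. This proves the converse.

For achievability, it suffices to treat rational $p$. On link $e$, use words of length $n$ and weight $np_e$. They carry $nh(p_e)-o(n)$ bits, and we route bits along a maximum flow \cite{EFS}. Number the nodes in topological order, and let node $j$ send its words for the $b$-th message in block $b+j$. By then it has received its incoming words for the first $b$ messages, and so it has both the data and the energy.
\end{IEEEproof}

The right side of (\ref{cinf}) can be computed to any precision by a search over rational points.

\section{Energy Harvesting Relay Network With Finite Battery}
\label{sec:fin}

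\subsection{Main result}
\begin{theorem}
\label{thm:main}
Fix integers $m\ge2$ and $d\ge1$, and let $U=dm$. There is an algorithm that takes a Turing machine $\mathsf{T}$ and produces a network $\Nc$ and a number $R_0$, given as the logarithm of an integer, such that
\begin{equation*}
C_U(\Nc)\ge R_0\ \text{ if $\mathsf{T}$ halts},\qquad C_U(\Nc)\le R_0-1\ \text{ otherwise}.
\end{equation*}
\end{theorem}

The proof passes through a problem without batteries. A \emph{selection problem} $\Pc$ consists of a finite nonempty alphabet $\Ac$, maps $f_0,\dots,f_k$ defined on $\Ac$ with $k\ge1$, and integers $c_0\ge1$ and $c_1,\dots,c_k\ge0$, where $|f_0(\Ac)|\le2^{c_0}$. We call $c_i$ the budget of $f_i$ for $i\ge1$. A \emph{$\delta$-solution} is a nonempty set $\Omega\subseteq\Ac^n$, for some $n\ge1$, such that
\begin{equation}
\log|f_0(\Omega)|\ge(c_0-\delta)n,\qquad \log|f_i(\Omega)|\le(c_i+\delta)n,\quad i\in[1:k].
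\label{solution}
\end{equation}
Cartesian powers of a $\delta$-solution are again $\delta$-solutions.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:sel} below produces $\Pc$ and $\delta>0$ such that $\Pc$ has a $0$-solution if $\mathsf{T}$ halts, and no $\delta$-solution otherwise. Theorem \ref{thm:sim} converts $\Pc$ and $\delta$ into the required $\Nc$ and $R_0$.
\end{IEEEproof}

\begin{corollary}
\label{cor}
Fix $m\ge2$ and a positive multiple $U$ of $m$. Let $N$ denote the number of links.
\begin{enumerate}
\item For any computable $g(N)=o(N)$, no algorithm estimates $C_U$ to within $g(N)$ bits on all networks.
\item Suppose that an algorithm prints, for each network, a finite or infinite list of rational upper bounds on $C_U$. For every $j$, there is a network on which all these bounds are at least $C_U+j$.
\item The least $n$ with $\frac1n\log M_n\ge C_U-1$ is not bounded by any computable function of $N$.
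\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Take $\Nc$ from Theorem \ref{thm:main} and use (\ref{parallel}). For 1), search for $j>2g(jN)+1$. An estimate of $C_U(j\Nc)$ would then decide whether $\mathsf{T}$ halts. For 2), a printed bound below $jR_0$ for $j\Nc$ certifies that $\mathsf{T}$ does not halt. The non-halting machines are not recursively enumerable, so some non-halting machine has no such certificate. Part 3) follows from 1), because $M_n$ can be found by exhaustive search.
\end{IEEEproof}

Since $0\le C_U\le N$, the condition $g(N)=o(N)$ cannot be replaced by $g(N)=O(N)$.

\section{Simulating A Selection Problem With Finite Batteries}
\label{sec:sim}
Throughout this section, $m\ge2$ and $U=dm$. A relay sends at most $d$ pulses per slot, and we call it \emph{busy} in a slot if it sends exactly $d$. A busy relay starts the slot with $U$ units and spends all of them. Hence
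\begin{equation}
r\text{ is busy in slots $t$ and $t+1$}\ \Longrightarrow\ \inn_r(t)\ge U.
\label{busy}
\end{equation}

The idea is to build one chain of relays for each letter. All chains run at full power, and the letter $\tau$ is represented by one missing pulse on chain $\tau$. At stage $i$, a group of relays with limited information is forced to withhold $m-1$ more pulses in each slot. If these are withheld from chain $\tau$ at the right time, its relay loses exactly $m$ units and passes on a single missing pulse. Otherwise energy overflows, and there is none to spare. The group must therefore know $f_i(\tau)$.

\subsection{Main result}
\begin{theorem}
\label{thm:sim}
Let $m\ge2$ and $U=dm$. From a selection problem $\Pc$ and a rational $\delta>0$, one can compute a network $\Nc$ and a number $R_0$, the logarithm of an integer, with the following properties. If $\Pc$ has a $0$-solution, then $C_U(\Nc)\ge R_0$. If $C_U(\Nc)>R_0-1$, then $\Pc$ has a $\delta$-solution.
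\end{theorem}

\begin{IEEEproof}
All constants in $O(\cdot)$ depend only on $m$, $U$ and $\Pc$, and can be computed from them. Let $\epsilon>0$ be a small rational number, to be fixed at the end. Put
\begin{equation*}
\ell=\lceil\epsilon^{-2}\rceil,\qquad Q=|\Ac|^\ell,\qquad \Vc_i=f_i(\Ac^\ell),\qquad \eta=\epsilon/Q.
\end{equation*}
The elements of $\Vc_i$ are the \emph{classes} of stage $i$. A large integer $q$ is fixed in (\ref{chooseq}).

\textit{Network construction}:

We use three components.
\begin{itemize}
\item A \emph{powered relay} has $U$ incoming \emph{power links} from the transmitter.
\item A \emph{switch} is a powered relay with one more incoming link, its \emph{control link}. It has $d$ links to a node called its \emph{home}, and one link to a node called its \emph{detour}.
\item A \emph{load} with demand $a\le U-d$ is a relay with $q$ links to the receiver and $U-d-a$ links from the transmitter. It also has $q$ links from its own \emph{feeder}, a powered relay with $q$ more links from the transmitter. All other links into the load are its \emph{client links}.
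\end{itemize}

Put $\mu_0=1$ and $\mu_i=m-1$ for $i\in[1:k]$. The network consists of the following parts.
\begin{enumerate}
\item For each $\tau\in\Ac^\ell$, the \emph{chain} $\tau$ has relays $b(1,\tau),\dots,b(k,\tau)$ and ends in a load $b(k+1,\tau)$ of demand $d$. There are $d$ links from $b(i,\tau)$ to $b(i+1,\tau)$.
\item For $0\le i\le k$ and $v\in\Vc_i$, there is a load $\Lambda(i,v)$ of demand $\mu_id$. For each $i\ge1$, there is also a load $\Lambda(i)$ of demand $m-1$.
\item For $0\le i\le k$ and each $\tau$, there are $\mu_i$ \emph{chain switches} of stage $i$. Their home is $b(\max\{i,1\},\tau)$, their detour is $\Lambda(i,f_i(\tau))$, and the transmitter controls them.
\item For $0\le i\le k$ and $v\in\Vc_i$, there are $\mu_i$ \emph{class switches} with home $\Lambda(i,v)$. For $i=0$, the detour is the receiver and the transmitter controls the switch. For $i\ge1$, the detour is $\Lambda(i)$, and the $j$-th switch of every class is controlled by one powered relay $\gamma(i,j)$, $j\in[1:m-1]$.
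\item For each $i\ge1$, a powered relay $\gamma(i)$ has $\ell c_i$ more links from the transmitter, and $2^{(m-1)\ell c_i}$ links to each $\gamma(i,j)$.
\item The \emph{spare} is a powered relay with $Q$ more links from the transmitter. It has one link to each $b(k+1,\tau)$, and $d-1$ links to a further load of demand $d-1$.
\end{enumerate}
The graph is acyclic, and all demands are at most $(m-1)d=U-d$. Each \emph{chain relay} $b(i,\tau)$, $i\le k$, has exactly $U$ incoming and $d$ outgoing links.

The number $J$ of loads does not depend on $q$. In one slot, a load can send at most $\Pi=\sum_{j\le d}\binom qj$ different patterns. The fraction $\theta$ of these with fewer than $d$ pulses tends to zero as $q\to\infty$. We choose $q\ge d$ and define $R_0$ so that
\begin{equation}
(J\theta)^{\eta/3}\le2^{-Q-2},\qquad R_0=\ell c_0+J\log\Pi.
\label{chooseq}
\end{equation}
A slot is \emph{served} if every load gets at least its demand of pulses on its client links. The \emph{signal} is what the receiver observes on the detour links of the stage-$0$ class switches.

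\textit{Codebook generation}:

Suppose that $\Pc$ has a $0$-solution. Taking a power gives $\Omega\subseteq(\Ac^\ell)^{n_0}$, with $n_0$ divisible by $m-1$, such that $|f_0(\Omega)|=2^{\ell c_0n_0}$ and $|f_i(\Omega)|\le2^{\ell c_in_0}$. Keep one codeword in $\Omega$ for each value of $f_0$. As in \cite{Bafghi}, we use block Markov coding, here with blocks of length $n_0$.

\textit{Encoding}:

\textbf{Transmitter:} It sends pulses at all times on all power links and on its links to the loads. From slot 2 on, every powered relay can therefore send $d$ pulses per slot. In each block, the transmitter chooses a codeword and sends the index of its image under $f_i$ to $\gamma(i)$. It also sends an independent pattern of at most $d$ pulses to each feeder in each slot.

\textbf{Relays:} In the next block, $\gamma(i)$ passes the index to each $\gamma(i,j)$, using $n_0/(m-1)$ pulses of $(m-1)\ell c_i$ bits each. After that, the letters of the codeword are played out, one per slot.

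A switch sends $d$ pulses home, except in the slot after a control pulse, when it diverts one of them to its detour. A chain relay sends $\lfloor\inn(t)/m\rfloor$ pulses in slot $t+1$. To play the letter $\tau$ in slot $t$, the stage-$0$ switches of chain $\tau$ and of class $f_0(\tau)$ divert in slot $t$. For $i\ge1$, the stage-$i$ switches of chain $\tau$ and of class $f_i(\tau)$ divert in slot $t+i-1$. Each controller has the information needed for this.

By induction, $b(i,\tau)$ receives $U-m$ pulses in slot $t+i-1$ and sends $d-1$ in the next slot. The spare, told by the transmitter, supplies the missing pulse to $b(k+1,\tau)$ in slot $t+k$. It sends its other $d-1$ pulses to its own load. Thus all slots are served, apart from a bounded number at the start and the end.

Each feeder repeats its pattern with delay one. If the pattern has $j\le d$ pulses and the slot is served, the load receives at least $U-d+j\ge mj$ units. So the load can repeat the pattern too.

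\textit{Decoding}:

The receiver reads the image of each codeword under $f_0$ from the signal, and it reads $J$ patterns per slot from the loads. Hence $C_U(\Nc)\ge R_0$.

\textit{Analysis of an arbitrary code}:

Suppose that $C_U(\Nc)>R_0-1$. Let $n$ be large compared with all other parameters. By (\ref{limit}), some code has at least $2^{n(R_0-1)}$ messages with distinct observations. We use the following bound several times: for a finite nonempty set $\Vc$,
\begin{equation}
\#\{E\subseteq[1:n]\times\Vc:\ |E|\le F\}\le\sum_{j\le F}\frac{(n|\Vc|)^j}{j!}\le e^n|\Vc|^F.
\label{count}
\end{equation}

\textbf{Step 1: almost all slots are served.} There are at most $2^{Qn}$ signals. So the number of observations having more than $\eta n/3$ slots in which some load is not busy is at most
\begin{equation*}
2^{Qn}\,\Pi^{Jn}\,2^n(J\theta)^{\eta n/3}\le\Pi^{Jn}2^{-n}\le2^{n(R_0-2)}.
\end{equation*}
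Discard their messages. The others produce at least $2^{n(\ell c_0-2)}$ distinct signals.

A feeder sends at most $d$ pulses per slot. By (\ref{busy}), slot $t$ is therefore served whenever all loads are busy in slots $t$ and $t+1$. Each remaining message thus has at most $\eta n=\epsilon n/Q$ unserved slots. There are $O(Q)$ switches and chain relays, so unserved slots contribute $O(\epsilon n)$ to each count below.

\textbf{Step 2: energy balance.} Fix a remaining message. A \emph{hole} is a symbol ``0'' on a given link in a given slot. Holes of \emph{level} $0$ are those on the home links of stage-$0$ chain switches. For $i\ge1$, holes of level $i$ are those on links leaving the relays $b(i,\tau)$, and \emph{side holes} of stage $i$ are those on the home links of stage-$i$ chain switches. Each of these holes belongs to one chain.

For a class $v\in\Vc_i$ and a slot $t$, define three numbers.
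\begin{itemize}
\item $S_{i,v}(t)$ counts the holes on the home links of stage-$i$ chain switches with $f_i(\tau)=v$.
\item $T_{i,v}(t)$ counts the detour pulses of the class switches of $v$.
\item $I_{i,v}(t)$ is the sum of $d-\out(t)$ over these class switches.
\end{itemize}
The class switches give $\mu_id-T_{i,v}(t)-I_{i,v}(t)$ pulses to $\Lambda(i,v)$. In a served slot, the rest of its demand comes from detour pulses of chain switches, and each such pulse forces a hole on a home link. Together with the demand of $\Lambda(i)$, this gives, in every served slot,
\begin{equation}
S_{i,v}(t)\ge T_{i,v}(t)+I_{i,v}(t)\quad(i\ge0),\qquad \sum_vT_{i,v}(t)\ge m-1\quad(i\ge1).
\label{class}
\end{equation}

Over all $n$ slots, let $H_i$ count the holes of level $i$, let $S_i$ count the side holes of stage $i$, and let $W_i$ be the total overflow of the relays $b(i,\tau)$. These relays receive $UQn-H_{i-1}-S_i$ units and spend $UQn-mH_i$. Hence
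\begin{equation}
mH_i\ge H_{i-1}+S_i+W_i,\qquad S_i\ge(m-1)(1-\epsilon)n,\qquad i\in[1:k],
\label{balance}
\end{equation}
where the second inequality follows from (\ref{class}).

In a served slot, the spare has at most one pulse for the ends of the chains, so there is at most one hole of level $k$. Downward induction in (\ref{balance}) gives
\begin{equation}
H_i\le n+O(\epsilon n),\qquad 0\le i\le k.
\label{upperH}
\end{equation}
By (\ref{class}) with $i=0$, the signal also has at most $n+O(\epsilon n)\le2n$ pulses.

\textbf{Step 3: signal pulses are rarely repeated.} Call a signal pulse \emph{fresh} if its link has no pulse in the preceding $k+1$ slots. A signal is determined by its fresh pulses and by a list that gives, for each pulse in order of time, the distance to the next pulse on its link if this is at most $k+1$. There are at most $(k+2)^{2n}$ such lists.

By (\ref{count}), at most $2^{n((1-\epsilon)\ell c_0+O(1))}$ of our signals have fewer than $(1-\epsilon)n$ fresh pulses. This is at most $2^{n(\ell c_0-3)}$ for small $\epsilon$, because $\epsilon\ell\ge1/\epsilon$. Discard the corresponding messages. At least $2^{n(\ell c_0-3)}$ signals remain.

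\textbf{Step 4: holes must coincide.} Fix a remaining message. It has at least $n-O(\epsilon n)$ fresh pulses in served slots $t$ with $2\le t\le n-k$. For such a pulse, on the link of class $v$, use (\ref{class}) to choose a chain $\tau$ with $f_0(\tau)=v$ and a hole of level $0$ in slot $t$. We call $\{\tau\}\times\{t-1,\dots,t+k\}$ its \emph{window}. Two windows on the same chain come from the same signal link. By freshness, the windows are disjoint.

A chain relay has only $U$ incoming links. By (\ref{busy}), a hole at its input causes a hole at its output in the same slot or the next. Each window thus contains a hole of level $i$ in one of the slots $t,\dots,t+i$, for every $i$. So $H_i\ge n-O(\epsilon n)$. With (\ref{balance}) and (\ref{upperH}), we obtain
\begin{equation}
W_i=O(\epsilon n),\qquad S_i\le(m-1)n+O(\epsilon n).
\label{tight}
\end{equation}

For $i\ge1$, call a slot \emph{$i$-tight} if it is served and has exactly $m-1$ side holes of stage $i$. Every served slot has at least $m-1$. By (\ref{tight}), the slots that are not $i$-tight number $O(\epsilon n)$, and they contain $O(\epsilon n)$ side holes of stage $i$ in total. In an $i$-tight slot, (\ref{class}) forces
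\begin{equation}
T_{i,v}(t)=S_{i,v}(t),\qquad I_{i,v}(t)=0\qquad\text{for all }v.
\label{match}
\end{equation}
Applying (\ref{class}) in the other served slots, we also get
\begin{equation}
\sum_{t,v}I_{i,v}(t)=O(\epsilon n),\qquad i\in[1:k].
\label{idle}
\end{equation}

Call a window \emph{good} if it has exactly one hole of each level, has no overflow of a chain relay, and has side holes of each stage $i$ only in $i$-tight slots. The windows are disjoint, so the estimates above show that at least $n-O(\epsilon n)$ of them are good.

We claim that a good window on chain $\tau$ contains a side hole of every stage $i\in[1:k]$. Suppose not, and let $t'$ be the slot of its hole of level $i-1$. The slots $t'-1$, $t'$, $t'+1$ lie in the window, and $b(i,\tau)$ receives $U$, $U-1$, $U$ pulses in them. Then $B(t')=U$. There is no overflow in slot $t'$, so $B(t'+1)\equiv-1\pmod m$. Since $m\ge2$, some charge is left after the transmission in slot $t'+1$. The $U$ units received in that slot cause an overflow, which is a contradiction.

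By (\ref{match}), for each $i\ge1$, a good window on chain $\tau$ therefore contains a slot in which the stage-$i$ class switches send exactly $m-1$ detour pulses, and one of these comes from the class $f_i(\tau)$.

\textbf{Step 5: extracting a solution.} Let $n'=n-O(\epsilon n)$, with $n'\le n$, be a common lower bound on the number of good windows. For each remaining message, list the chains of its first $n'$ good windows in order of time, breaking ties in a fixed way. Let $\Omega\subseteq(\Ac^\ell)^{n'}$ be the set of these words. The starting slots of the windows form a nondecreasing sequence, so they can be described with $2n$ bits.

A signal is determined by the image of its word under $f_0$, the starting slots, and its $O(\epsilon n)$ other pulses. By (\ref{count}),
\begin{equation}
\log|f_0(\Omega)|\ge n\big(\ell c_0-O(1+\epsilon\ell)\big).
\label{f0}
\end{equation}

For $i\ge1$, we describe the image of a word under $f_i$ by four items.
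\begin{enumerate}
\item The symbols sent by the transmitter to $\gamma(i)$ and to all $\gamma(i,j)$. These take $n(\ell c_i+mU)$ bits. They determine the control pulses of the stage-$i$ class switches, of which there are at most $(m-1)dn$.
\item The pairs (stage-$i$ class switch, slot) at which the switch is not busy. By (\ref{idle}) and (\ref{count}), these take $O(n+\epsilon\ell n)$ bits.
\item The symbols on the power links of these switches. By (\ref{busy}), such a link can have a hole in slot $t<n$ only if its switch gets a control pulse in slot $t$, or is not busy in slot $t$ or $t+1$. Given the first two items, this takes $O(n+Q)=O(n)$ bits.
\item The starting slots and, for each window, the slot and the detour pulse found at the end of Step 4. There are at most $(k+2)(m-1)$ choices per window, so this takes $O(n)$ bits.
\end{enumerate}
The first three items determine all inputs, and hence all outputs, of the stage-$i$ class switches. The fourth then determines $f_i(\tau)$ for each window. Thus
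\begin{equation}
\log|f_i(\Omega)|\le n\big(\ell c_i+O(1+\epsilon\ell)\big).
\label{fi}
\end{equation}
Regarded as a subset of $\Ac^{\ell n'}$, $\Omega$ is an $O(\epsilon)$-solution by (\ref{f0}) and (\ref{fi}). We can compute an $\epsilon$ for which it is a $\delta$-solution, and the proof is complete.
\end{IEEEproof}

\section{Undecidability Of Selection Problems}
\label{sec:sel}

\subsection{Related work}
Let $\Sigma$ be a finite set of generators, $K$ a finite subset of the free group on $\Sigma$, and $\Fc$ a family of subsets of $K$. An \emph{action} assigns a permutation of some $[1:n]$ to each generator, and thereby to each word. A point $t$ \emph{passes} if $\{w\in K:w\text{ fixes }t\}\in\Fc$. We use the following result of Bowen, Chapman, Lubotzky and Vidick.

\begin{lemma}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite{BCV}}]
\label{lem:AL}
From a Turing machine $\mathsf{T}$, one can compute $(\Sigma,K,\Fc)$ and a rational $\lambda>0$ with the following properties. If $\mathsf{T}$ halts, then in some action all points pass. Otherwise, in every action at least a fraction $\lambda$ of the points fail.
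\end{lemma}

In \cite{BCLV}, a test draws one condition of this type at random from a finite list. Requiring all conditions of positive probability at once gives the form above.

\subsection{Main result}
\begin{theorem}
\label{thm:sel}
From a Turing machine $\mathsf{T}$, one can compute a selection problem $\Pc$ and a rational $\delta>0$ such that $\Pc$ has a $0$-solution if $\mathsf{T}$ halts, and no $\delta$-solution otherwise.
\end{theorem}

\begin{IEEEproof}
Take $(\Sigma,K,\Fc)$ and $\lambda$ from Lemma \ref{lem:AL}. If $\Fc$ is empty, then $\mathsf{T}$ does not halt, and a one-letter problem with $\delta=1/2$ will do. So assume that $\Fc$ is nonempty.

\textit{Construction of the problem}:

A \emph{label} is a map $\chi:K\to\{0,1,2,3\}$ with $\chi^{-1}(0)\in\Fc$. For labels $\chi_1,\dots,\chi_n$, let $D_{w,j}$ be the diagonal matrix that indicates the points $t$ with $\chi_t(w)=j$. Put $V=\mathbb{F}_2^n$ and $\Sigma^{\pm}=\Sigma\cup\Sigma^{-1}$. Given maps $L_s:V\to V$ for $s\in\Sigma^\pm$, let $L_w$ be their composition along the reduced word $w$. We want to test the following identities in $x,y\in V$:
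\begin{align}
L_s(xy)+L_s(x)L_s(y)&=0,&&s\in\Sigma,\label{id1}\\
L_sL_{s^{-1}}x+x&=0,&&s\in\Sigma,\label{id2}\\
D_{w,0}(L_wx+x)&=0,&&w\in K,\label{id3}\\
D_{w,j}L_wD_{w,j}x&=0,&&w\in K,\ j\in[1:3].\label{id4}
\end{align}
Evaluate the left sides one after another, innermost operation first. Each application of a map $L_s$ is a \emph{call}. Call number $\nu$ applies $L_{s_\nu}$ to an argument $u_\nu$. All other operations act coordinate by coordinate.

A letter consists of a label $\chi$, bits $x,y$, bits $g_s,g'_s$ for each $s\in\Sigma^\pm$, and bits $z_\nu,a_\nu,b_\nu$ for each call. We declare $a_\nu+b_\nu$ to be the result of call $\nu$. This defines each $u_\nu$, and each left side of (\ref{id1})--(\ref{id4}), as a bit that depends on the letter. Let $\Ac$ be the set of letters for which all left sides vanish.

The map $f_0$ returns the bits $x$, $y$, $(g_s)$ and $(z_\nu)$, and $c_0$ is their number. The other maps are $\chi$, with budget 0, and the following pairs, each with budget 1:
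\begin{equation}
(g_s,g'_s),\qquad(p,p'),\qquad(p+g_{s_\nu},\,p'+g'_{s_\nu}).
\label{pairs}
\end{equation}
Here $s$ ranges over $\Sigma^\pm$, $\nu$ ranges over the calls, and $(p,p')$ is either $(z_\nu,a_\nu)$ or $(z_\nu+u_\nu,b_\nu)$. The mask $z_\nu$ is the self-correction device of \cite{BLR}. In a word of length $n$, we use the same symbols for the corresponding vectors in $V$.

\textit{Analysis when $\mathsf{T}$ halts}:

Take an action in which all points pass, and let $L_s$ be its permutation matrices. Put $\chi_t(w)=0$ when $w$ fixes $t$, and color the other cycles of $w$ properly with $1,2,3$. Then (\ref{id1})--(\ref{id4}) hold. For each value of $f_0$ in $V^{c_0}$, set $g'_s=L_sg_s$, $a_\nu=L_{s_\nu}z_\nu$ and $b_\nu=L_{s_\nu}(z_\nu+u_\nu)$. In every pair of (\ref{pairs}), the first entry determines the second. These words form a $0$-solution.

\textit{Analysis of a $\delta$-solution}:

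Let $\Omega$ be a $\delta$-solution with $\delta\le1$. Taking a power, we may assume that $\delta n\ge1$. Constants in $O(\cdot)$ can now be computed from $(\Sigma,K)$. A set is \emph{large} if its density is at least $2^{-O(\delta n)}$. An affine map that is constant on a large set has rank $O(\delta n)$.

Keep one word for each value of $f_0$. This identifies $\Omega$ with a large subset of $V^{c_0}$. Pass to a large subset on which the sequence of labels is constant. The next lemma makes the calls affine.

\begin{lemma}
\label{lem:lin}
There is an absolute constant $C$ with the following property. Let $p,g$ be independent uniform elements of $V$ on a finite probability space. Let $\Omega$ be an event of probability at least $1/\kappa$, where $\kappa\ge2$, and let $p',g':\Omega\to V$. Suppose that each of $(p,p')$, $(g,g')$ and $(p+g,p'+g')$ takes at most $\kappa|V|$ values on $\Omega$. Then, for some matrix $L$, both $p'+Lp$ and $g'+Lg$ are constant on a subset of $\Omega$ of probability at least $\kappa^{-C}$.
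\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:lin}.
\end{IEEEproof}

We claim that there are matrices $L_s$ and a large subset on which every call $\nu$ returns $L_{s_\nu}u_\nu$ plus a constant. Suppose that this holds for the calls before $\nu$, and put $s=s_\nu$. On the current subset, $u_\nu$ agrees with a fixed function of $(x,y)$. Extend it to $V^{c_0}$ by that function. Then each of $z_\nu$ and $z_\nu+u_\nu$ is uniform and independent of $g_s$.

Apply Lemma \ref{lem:lin} to the two choices of $(p,p')$ in turn, with $(g,g')=(g_s,g'_s)$. Let $L_s$ be the first matrix ever obtained for $s$. For any later matrix $L$, the vector $(L+L_s)g_s$ is constant on a large set, so $\rk(L+L_s)=O(\delta n)$. We may thus fix the value of $(L+L_s)p$ on a large subset, and replace $L$ by $L_s$. Then $a_\nu+b_\nu+L_su_\nu$ is constant, and the claim follows.

The left sides of (\ref{id2})--(\ref{id4}) now agree with affine functions of $x$ that vanish on a large set. Therefore
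\begin{equation}
L_sL_{s^{-1}}+I,\qquad D_{w,0}(L_w+I),\qquad D_{w,j}L_wD_{w,j}\quad(j\ge1)
\label{lowrank}
\end{equation}
all have rank $O(\delta n)$.

Fix $s\in\Sigma$. Identity (\ref{id1}) becomes $L_s(xy)+(L_sx+\alpha)(L_sy+\beta)=\zeta$, with constants $\alpha,\beta,\zeta$, on a large set of pairs $(x,y)$. By averaging, there is a large set of $y$ for each of which it holds on a large set of $x$. For these $y$,
\begin{equation}
\rk(L_sD_y+D_{L_sy+\beta}L_s)=O(\delta n).
\label{normalize}
\end{equation}
By (\ref{lowrank}), there is an invertible $L$ with $\rk(L+L_s)=O(\delta n)$. Define
\begin{equation*}
\rho(y)=\min_{y'\in V}\rk(LD_yL^{-1}+D_{y'}).
\end{equation*}
Then $\rho(y+z)\le\rho(y)+\rho(z)$ and $\rho(y)\le|y|$, so changing one coordinate changes $\rho$ by at most 1. For uniform $y$, McDiarmid's inequality \cite{McDiarmid} gives $\Pr\{\rho(y)\le E\rho-a\}\le e^{-2a^2/n}$ for $a\ge0$. By (\ref{normalize}), $\rho=O(\delta n)$ on a large set, so $E\rho=O(\sqrt\delta\,n)$. Averaging $\rho(y)\le\rho(z)+\rho(y+z)$ over $z$ shows that $\rho(y)=O(\sqrt\delta\,n)$ for every $y$.

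\begin{lemma}
\label{lem:perm}
Let $L$ be an invertible matrix over $\mathbb{F}_2$. Suppose that for every $y$ there is $\phi(y)$ with $\rk(LD_yL^{-1}+D_{\phi(y)})\le r$. Then $\rk(L+P)\le2600r$ for some permutation matrix $P$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:perm}.
\end{IEEEproof}

We obtain permutation matrices $P_s$, $s\in\Sigma$, and hence an action. By the first matrix in (\ref{lowrank}), $\rk(L_{s^{-1}}+P_s^{-1})=O(\sqrt\delta\,n)$. Thus $\rk(L_w+P_w)=O(\sqrt\delta\,n)$ for $w\in K$, and the matrices $D_{w,0}(P_w+I)$ and $D_{w,j}P_wD_{w,j}$, $j\ge1$, have rank $O(\sqrt\delta\,n)$.

The nonzero rows of $D_{w,0}(P_w+I)$ belong to the points $t$ with $\chi_t(w)=0$ that $w$ moves. They are incidence vectors of edges in disjoint cycles, so their number is at most twice the rank. The number of fixed points of $w$ with $\chi_t(w)=j\ge1$ is at most $\rk(D_{w,j}P_wD_{w,j})$. Hence all but $O(\sqrt\delta\,n)$ points satisfy
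\begin{equation*}
\{w\in K:w\text{ fixes }t\}=\chi_t^{-1}(0)\in\Fc.
\end{equation*}
Compute a $\delta$ for which the number of exceptions is below $\lambda n$. By Lemma \ref{lem:AL}, a $\delta$-solution then exists only if $\mathsf{T}$ halts.
\end{IEEEproof}

\section{Discussions and Conclusions}
\label{sec:disc}
For noiseless acyclic networks of energy harvesting relays, infinite batteries preserve the max-flow min-cut theorem. A battery that holds any fixed whole number of pulses, with energy loss $m\ge2$, makes the capacity uncomputable. Tight upper bounds of the kind sought in \cite{Bafghi} can therefore be computed only for restricted classes of networks. Our proof leaves the following questions open.

\textbf{Other battery sizes}: Implication (\ref{busy}) needs $m$ to divide $U$. Otherwise a relay can keep a few units in reserve and hide a hole for a long time.

\textbf{Bounded degrees}: Our relays can empty and refill their batteries in one slot. The proof does not cover networks whose degrees are small compared with $U/m$.

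\textbf{Fixed networks}: Theorem \ref{thm:main} rules out one algorithm for all networks. It makes no claim about the three-node channel of \cite{Bafghi}, with or without a direct link. It also does not exhibit a single network whose capacity is a noncomputable number, as \cite{Wydaeghe} does in the Gaussian case.

\appendices

\section{}
\label{app:lin}
The passage from small sumsets to linear maps is standard; see \cite{Samorodnitsky} and \cite[Corollary 1.5]{GGMT}. We use two results on subsets of a vector space over $\mathbb{F}_2$. All constants in this appendix are absolute.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers theorem} \cite[Theorem 2.29]{TaoVu}, combined with Ruzsa's triangle inequality. Let $\sigma\ge2$, $|A|,|B|\le Z$, and $G\subseteq A\times B$ with $|G|\ge Z^2/\sigma$. If the pairs in $G$ have at most $Z$ distinct sums, then some $A'\subseteq A$ has $|A'|\ge\sigma^{-O(1)}Z$ and $|A'+A'|\le\sigma^{O(1)}Z$.
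\item \emph{Polynomial Freiman--Ruzsa theorem} \cite[Theorem 1.2]{GGMT}. If $|A'+A'|\le\sigma|A'|$, then $A'$ is covered by at most $2\sigma^{12}$ cosets of a subspace of size at most $|A'|$.
\end{itemize}

Let $A$ be the set of values that $(p,p')$ takes on $\Omega$ with probability at least $1/(2\kappa^2|V|)$. Restricting $\Omega$ to these values leaves probability at least $1/(2\kappa)$. Since $p$ is uniform, at most $2\kappa^2$ elements of $A$ share a first coordinate.

Let $B$ be the set of values of $(g,g')$, and let $G\subseteq A\times B$ consist of the pairs that occur together. Each value of $(p,g)$ has probability $|V|^{-2}$, so $|G|\ge|V|^2/(2\kappa)$. Apply the two results with $Z=\kappa|V|$. We get a subspace $\Hc\subseteq V^2$ with $|\Hc|\le\kappa|V|$, and a coset of $\Hc$ that contains $\kappa^{-O(1)}|V|$ elements of $A$.

The projection of $\Hc$ to the first coordinate therefore has size at least $\kappa^{-O(1)}|V|$, and its kernel has size $\kappa^{O(1)}$. Choose a linear $L$ with $(v,Lv)\in\Hc$ for every $v$ in this projection. On the coset, $p'+Lp$ takes $\kappa^{O(1)}$ values. By the definition of $A$, it is constant on some $\Omega_1\subseteq\Omega$ of probability at least $\kappa^{-O(1)}$.

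Put $\xi=g'+Lg$. On $\Omega_1$, each of $(g,\xi)$ and $(p+g,\xi)$ takes at most $\kappa|V|$ values. For a value $\xi$, let $\alpha_\xi$ and $\beta_\xi$ be the densities of the sets of values of $g$ and of $p+g$ that occur with it. Let $\pi_\xi$ be the probability of the corresponding part of $\Omega_1$. Then $\sum\alpha_\xi\le\kappa$ and $\sum\beta_\xi\le\kappa$. Since $g$ and $p+g$ are independent and uniform, $\pi_\xi\le\alpha_\xi\beta_\xi$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\Pr(\Omega_1)=\sum_\xi\pi_\xi\le\max_\xi\sqrt{\pi_\xi}\,\sum_\xi\sqrt{\alpha_\xi\beta_\xi}\le\kappa\max_\xi\sqrt{\pi_\xi}.
\end{equation*}
So some $\pi_\xi$ is at least $\kappa^{-O(1)}$, which proves Lemma \ref{lem:lin}.

\section{}
\label{app:perm}
The first part follows the tests for linearity and for single coordinates in \cite{BLR,PRS}. The map $y\mapsto LD_yL^{-1}$ preserves sums and products, and $\rk D_y=|y|$. Hence $|\phi(x+y)+\phi(x)+\phi(y)|\le3r$ for all $x,y$.

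A Boolean function that violates additivity on a fraction $\alpha$ of all pairs differs from some linear form on at most a fraction $\alpha$ of all points \cite{BCHKS}. Applying this to each coordinate of $\phi$ gives a matrix $A$ with $E_z|\phi(z)+Az|\le3r$. Comparing $\phi(y)$ with $\phi(y+z)+\phi(z)$ and averaging over $z$, we get $|\phi(y)+Ay|\le9r$ for every $y$. Therefore, for all $x,y$,
\begin{equation*}
\rk(LD_yL^{-1}+D_{Ay})\le10r,\qquad |A(xy)+(Ax)(Ay)|\le30r.
\end{equation*}

A row of $A$ of weight at least 2 makes its coordinate of $A(xy)+(Ax)(Ay)$ a nonzero bilinear form. Such a form equals 1 on at least a quarter of all pairs. So there are at most $120r$ such rows. Replace them by zero rows, after which $\rk(LD_yL^{-1}+D_{Ay})\le130r$.

Taking $y$ to be the indicator of the zero columns of $A$ shows that there are at most $130r$ of them. Every row of $A$ now has weight at most 1, so $A$ agrees with a permutation matrix $P$ in all but $130r$ rows. Since $D_{Py}=PD_yP^{-1}$, the matrix $T=P^{-1}L$ satisfies
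\begin{equation*}
\rk(TD_y+D_yT)\le260r\qquad\text{for all }y.
\end{equation*}

We finish with a standard Schur complement argument. For disjoint $X,Y\subseteq[1:n]$, the submatrix $T[X,Y]$ is also a submatrix of $TD_y+D_yT$, where $y$ is the indicator of $Y$. Choose an invertible $T[X,Y]$ with $X,Y$ disjoint and of the largest possible size $j$, allowing $j=0$. Then $j\le260r$. For distinct $a,b\notin X\cup Y$, maximality gives
\begin{equation*}
T_{ab}=T[a,Y]\,T[X,Y]^{-1}\,T[X,b].
\end{equation*}
The right side defines a matrix of rank at most $j$. The excluded rows and columns contribute rank at most $4j$. So $T$ differs from a diagonal matrix by rank at most $5j$. As $T$ is invertible, this diagonal matrix has at most $5j$ zeros on its diagonal. Thus $\rk(L+P)=\rk(T+I)\le10j\le2600r$, which proves Lemma \ref{lem:perm}.

\begin{thebibliography}{99}
\bibitem{Ozel} O. Ozel and S. Ulukus, ``Achieving AWGN capacity under stochastic energy harvesting,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
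\bibitem{Varshney} L. R. Varshney, ``Transporting information and energy simultaneously,'' in \emph{Proc. IEEE ISIT}, 2008.
\bibitem{Simeone} A. M. Fouladgar and O. Simeone, ``On the transfer of information and energy in multi-user systems,'' arXiv:1210.6423.
\bibitem{Tutuncuoglu} K. Tutuncuoglu, O. Ozel, A. Yener, and S. Ulukus, ``Binary energy harvesting channel with finite energy storage,'' arXiv:1305.3595.
\bibitem{Shaviv} D. Shaviv, P.-M. Nguyen, and A. \"Ozg\"ur, ``Capacity of the energy harvesting channel with a finite battery,'' arXiv:1506.02024.
\bibitem{Mao} W. Mao and B. Hassibi, ``Capacity analysis of discrete energy harvesting channels,'' arXiv:1606.08973.
\bibitem{Popovski} P. Popovski, A. M. Fouladgar, and O. Simeone, ``Interactive joint transfer of energy and information,'' \emph{IEEE Trans. Commun.}, vol. 61, 2013.
\bibitem{Bafghi} A. H. Abdollahi Bafghi, M. Mirmohseni, and M. R. Aref, ``Achievable rates for binary two-hop channel with energy harvesting relay and finite battery,'' arXiv:2101.00109.
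\bibitem{EFS} P. Elias, A. Feinstein, and C. E. Shannon, ``A note on the maximum flow through a network,'' \emph{IRE Trans. Inf. Theory}, vol. 2, 1956.
\bibitem{Elkouss} D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol. 9, 2018.
\bibitem{Li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{KY} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465.
\bibitem{Yashfe} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302.
\bibitem{Wydaeghe} R. Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{Huang} W. Huang, T. Ho, M. Langberg, and J. Kliewer, ``Single-unicast secure network coding and network error correction are as hard as multiple-unicast network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
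\bibitem{BCLV} L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{BCV} L. Bowen, M. Chapman, and T. Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners, and T. Tao, ``On a conjecture of Marton,'' arXiv:2311.05762.
\bibitem{BLR} M. Blum, M. Luby, and R. Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' \emph{J. Comput. Syst. Sci.}, vol. 47, 1993.
\bibitem{McDiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.
\bibitem{Samorodnitsky} A. Samorodnitsky, ``Low-degree tests at large distances,'' in \emph{Proc. ACM STOC}, 2007.
\bibitem{TaoVu} T. Tao and V. Vu, \emph{Additive Combinatorics}. Cambridge Univ. Press, 2006.
\bibitem{PRS} M. Parnas, D. Ron, and A. Samorodnitsky, ``Testing basic Boolean formulae,'' \emph{SIAM J. Discrete Math.}, vol. 16, 2002.
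\bibitem{BCHKS} M. Bellare, D. Coppersmith, J. H{\aa}stad, M. Kiwi, and M. Sudan, ``Linearity testing in characteristic two,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\end{thebibliography}

\end{document}
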